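# Information in the sampling error of stored multiscale coefficients of a Hammerstein system: a parity law for rough input densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hammerstein system; Non-parametric identification; Scaling function; Delay; Rough input density; Minimax risk

## Abstract

Multiscale identification algorithms for Hammerstein systems keep only empirical scaling-function coefficients, computed at a resolution level $m$ and a chosen delay. We ask how accurately any procedure can recover the non-linearity from these numbers. The scaling function is absolutely continuous and compactly supported, has locally independent translates, and has approximation order $L$. The non-linearity has Hölder smoothness $p>1$ and the input density has smoothness $0\le q<p-1$. The output noise is non-degenerate, white or coloured, with a finite fourth moment.

The exact coefficients determine the non-linearity at a point with an error of order $2^{-m\gamma(q)}$, where $\gamma(q)=p(L+q)/(L+p-1)$. The empirical coefficients can contain more information than their limits. Suppose that they are also stored for a delay shorter than the true one, so that the additional numbers have mean zero. If $L$ is even, the minimax error as the sample size tends to infinity has order $2^{-m\gamma(\max(q,q^*))}$, where $q^*=(p-1)/(2L+2p-1)$. If $L$ is odd, no finite set of delays improves the order $2^{-m\gamma(q)}$. The upper bounds come from explicit algorithms and have finite-sample versions. The lower bounds concern large samples at a fixed resolution.

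## 1. Introduction

The non-linearity of a Hammerstein system with white input is, up to a factor, the regression of the delayed output on the input [8]. Hasiewicz [10] estimates this regression by a ratio of two scaling-function expansions. An attraction of the method is that the measurements can be discarded, since two short sequences of coefficients are all that has to be kept. Its guaranteed accuracy, however, depends on the smoothness of the input density [10, 11]. For a density which is only bounded, the analysis in [10] provides no rate.

With the raw data this difficulty does not arise, since local polynomial fitting adapts to the design [6] and attains the optimal rate of [15]. The question is therefore what has been lost by keeping only the coefficients. Related work includes binned smoothers [7, 9], which use the same kind of summary with a box or hat function, and one-pass estimation with limited memory [14], where the summary may be chosen freely. The algorithms in these papers use the stored numbers as approximations of their expectations.

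We show that this use can be suboptimal, even for arbitrarily large samples. Coefficients computed with too short a delay correlate the output with an input that has not yet acted on it. They converge to zero. Nevertheless, their local autocovariances describe how the inputs are distributed *inside* the cells of the grid, and this is what the exact coefficients fail to record. Whether the missing quantity can be read from the autocovariances is an algebraic question about the scaling function. We prove that it can if and only if the approximation order is even.

For even order and a sufficiently rough density, the resulting algorithm has a smaller order of worst-case error than every procedure based on the exact coefficients. Its exponent is optimal. This gain and the parity law are the main results, and the exponent for exact coefficients serves as the reference level. Reading a matrix from quadratic forms in a randomly weighted vector is a familiar device [12]. Here the system output supplies the weights.

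Section 2 states the problem. Section 3 gives the facts on scaling functions, including the parity lemma. The algorithms are defined in Section 4 and their accuracy is established in Section 5. Section 6 contains an example and Section 7 the conclusions. Proofs are in the appendices.

## 2. Statement of the problem

The system has a known delay $d\ge0$ and is described by

$$y_k=\sum_{j\ge d}\lambda_jR(x_{k-j})+z_k,\qquad z_k=\sum_{j\ge0}\omega_j\varepsilon_{k-j}.\tag{2.1}$$

The quantity to be estimated is $\lambda_dR(x_0)$. Put $I=[x_0-1,x_0+1]$ and fix $B\ge8$, $p>1$ and $0\le q<p-1$. For $s>0$, the norm of $C^s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the last one. For $s=0$ it is the supremum norm, and continuity is not required.

The class $\mathcal S$ consists of the systems with the following properties.

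(*a*) The sequences $\{x_k\}$ and $\{\varepsilon_k\}$ are i.i.d. and mutually independent. Moreover $E\varepsilon_k=0$, $E\varepsilon_k^4\le B$, $\sum|\lambda_j|\le B$, $\sum|\omega_j|\le B$ and $\operatorname{var}z_k\ge1/B$.

(*b*) $|R|\le B$, $ER(x_k)=0$ and $\|R\|_{C^p(I)}\le B$.

(*c*) The input density satisfies $f\ge1/B$ on $I$ and $\|f\|_{C^q(I)}\le B$.

Let $\phi$ be a scaling function. Write $h=2^{-m}$, $t=x/h$, $t_k=x_k/h$ and $\phi_n(t)=\phi(t-n)$. Functions of $x$ are freely regarded as functions of $t$. Given a finite set of integers $D$ containing $d$, we store

$$b_n=\frac1N\sum_{k=1}^N\phi_n(t_k),\qquad a_n^{(e)}=\frac1N\sum_{k=1}^Ny_{k+e}\,\phi_n(t_k),\quad e\in D,\tag{2.2}$$

for those $n$ for which $\phi_n(x/h)$ is supported in $I$. Apart from the factor $2^{m/2}$, these are the coefficients of [10]. Their expectations, called the *exact coefficients*, are

$$Eb_n=\int\phi_nf\,dx,\qquad Ea_n^{(e)}=\lambda_e\int\phi_nRf\,dx,$$

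where $\lambda_e=0$ for $e<d$. Define

$$\mathcal R_N(m;D)=\inf_{\hat R}\sup_{\mathcal S}E|\hat R-\lambda_dR(x_0)|,$$

the infimum being taken over all measurable functions of (2.2). Let $\mathcal R_{\rm ex}(m;D)$ be the same quantity for functions of the exact coefficients.

Unless stated otherwise, constants denoted by $C$, or implied by $O(\cdot)$ and $\asymp$, depend only on $\phi,p,q,B,D$ and the auxiliary functions fixed below.

## 3. Multiscale approximation

We assume that $\phi$ is absolutely continuous, has support $[0,S]$ with $S$ an integer, and satisfies

$$\int\phi=1,\qquad \phi(t)=\sum_{n=0}^Sc_n\phi(2t-n).$$

We also assume *local independence*: the functions $\phi(t+n)$, $0\le n<S$, are linearly independent on every subinterval of $(0,1)$. This holds for B-splines and for compactly supported orthonormal scaling functions [13]. Our class thus contains the B-splines of order at least two and all continuously differentiable orthonormal scaling functions of compact support [4]. The Haar function is excluded.

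The approximation order $L\ge1$ is defined by

$$c(z)=\sum_nc_nz^n=(1+z)^LQ(z),\qquad Q(-1)\ne0.$$

For orthonormal $\phi$ it is the number of vanishing moments of the wavelet. By the Strang–Fix conditions [16], the periodic functions

$$M_j(t)=\sum_n(t-n)^j\phi(t-n)$$

are constant for $j<L$, and $M_0=1$. Hence the space $V$ of all series $\sum v_n\phi_n$ contains the polynomials of degree less than $L$.

Local independence provides $\phi^*\in C_c^\infty(0,1)$ with $\int\phi^*\phi_n\,dt=\delta_{0n}$. The operator

$$Pw=\sum_n\Big(\int w\phi^*_n\,dt\Big)\phi_n,\qquad \phi_n^*=\phi^*(\cdot-n),$$

is a local projection onto $V$. Let $H=Jh$ with $J\ge1$, let $\xi=(x-x_0)/H$, and let $w=H^{-1}\psi(\xi)$ with $\psi\in C_c^\infty$. Taylor's formula gives

$$Pw-w=H^{-1}J^{-L}\psi^{(L)}(\xi)\,\beta(t)+O(H^{-1}J^{-L-1}),\tag{3.1}$$

where

$$\beta(t)=\frac1{L!}\sum_n\phi_n(t)\int(s+n-t)^L\phi^*(s)\,ds=\frac{(-1)^L}{L!}M_L(t)+\text{const}.$$

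The leading approximation error is therefore described by $M_L$. Autocovariances of coefficients will instead measure functions of the form

$$\Gamma_\mu(t)=\sum_{n,n'}\mu_{n-n'}\phi_n(t)\phi_{n'}(t),$$

where $\mu_k=\mu_{-k}$ and $\mu_k=0$ for $|k|\ge S$. For the sequence $\mathbf 1$ equal to one on $|k|<S$, we have $\Gamma_{\mathbf 1}=1$.

**Lemma 1 (parity).** The function $M_L$ is not constant. It is of the form $\Gamma_\mu$ if and only if $L$ is even.

*Proof:* See Appendix A.

To exploit smoothness of $f$ we also use a quasi-interpolant, a standard tool (cf. [2]). Put $\ell=\lceil p\rceil-1$. For a polynomial $\pi$, the sequence $n\mapsto\int\pi\phi_n\,dt$ is a polynomial with the same leading term. Its values at $n=0,\dots,2\ell$ therefore determine $\pi$ whenever $\deg\pi\le2\ell$. Expressing $\pi(t)$, $0\le t<1$, through these values defines a bounded, compactly supported $\eta$ such that

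$$GF=\sum_n\Big(\int F\phi_n\,dt\Big)\eta(\cdot-n)$$

reproduces polynomials of degree at most $2\ell$. Put

$$P_1w=Pw+\sum_n\Big(\int(w-Pw)\,\eta(t-n)\,dt\Big)\phi_n .$$

Then $P_1w\in V$ and

$$\int(w-P_1w)F\,dx=\int(w-Pw)(F-GF)\,dx.\tag{3.2}$$

## 4. Identification algorithm

Fix a non-negative $C^\infty$ function $\kappa$ with support $[-1,1]$. Define

$$\kappa_i(\xi)=\xi^i\kappa(\xi),\qquad w_i=H^{-1}\kappa_i(\xi),\qquad \kappa_{ij}=\xi^j\kappa_i^{(L)}-\kappa_{i+j}^{(L)}.$$

Let $U$ be $P$ or $P_1$. Since $Uw_i\in V$, the statistics

$$\hat A_i=\frac1N\sum_ky_{k+d}\,(Uw_i)(x_k),\qquad \hat B_i=\frac1N\sum_k(Uw_i)(x_k)$$

are linear combinations of the stored coefficients. We solve

$$\sum_{j=0}^{\ell}\hat B_{ij}\hat\theta_j=\hat A_i,\quad 0\le i\le\ell,\qquad\text{where}\quad\hat B_{ij}=\hat B_{i+j}+J^{-L}\hat C_{ij}.\tag{4.1}$$

The estimate $\hat R$ is $\hat\theta_0$ clipped to $[-B^2,B^2]$. Undefined quantities are set to zero. There are two versions.

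*Algorithm I.* Take $U=P_1$ and $\hat C_{ij}=0$.

*Algorithm II* (for even $L$ and a stored delay $e<d$). Take $U=P$, and choose $\mu$ with $\Gamma_\mu=\beta$ by Lemma 1. Define

$$Z(\psi,\mu)=\frac NH\sum_{n,n'}\psi\Big(\frac{nh-x_0}H\Big)\mu_{n-n'}\,a_n^{(e)}a_{n'}^{(e)},\qquad \hat C_{ij}=\hat B_0\,\frac{Z(\kappa_{ij},\mu)}{Z(\kappa,\mathbf 1)},\tag{4.2}$$

and clip $\hat C_{ij}$ at $\pm B\|\kappa_{ij}\|_1\|\beta\|_\infty$.

For the bandwidth, put

$$\gamma(q)=\frac{p(L+q)}{L+p-1},\qquad q^*=\frac{p-1}{2L+2p-1},\qquad\text{so that}\quad\gamma(q^*)=\frac{p(2L+1)}{2L+2p-1}.$$

With $\gamma=\gamma(q)$ in Algorithm I and $\gamma=\gamma(q^*)$ in Algorithm II, take

$$H=C_0\max\{h^{\gamma/p},\,N^{-1/(2p+1)}\},\tag{4.3}$$

where $C_0$ is a sufficiently large constant. If $H>1/C_0$, set $\hat R=0$.

*Remark 4.1:* Algorithm I is a local polynomial fit computed from coefficients, in the spirit of [7]. Algorithm II corrects its moment matrix with a sequence whose expectation is zero. The unknown output variance cancels in the ratio (4.2), and neither filter has to be estimated.

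## 5. Convergence and rate of convergence

The assumptions of Sections 2 and 3 hold throughout.

**Theorem 1.** For all $N\ge1$ and $m\ge0$, uniformly over $\mathcal S$, Algorithm I satisfies

$$E|\hat R-\lambda_dR(x_0)|\le C\big(N^{-p/(2p+1)}+2^{-m\gamma(q)}\big).$$

Applied to the exact coefficients, with $N=\infty$ in (4.3), it has error at most $C2^{-m\gamma(q)}$.

If $L$ is even and $D$ contains a delay $e<d$, then Algorithm II satisfies

$$E|\hat R-\lambda_dR(x_0)|\le C\big(N^{-p/(2p+1)}+2^{-m\gamma(q^*)}\big),$$

even when $q=0$.

*Proof:* See Appendix B.

In the next theorem, $\mathcal R_\infty$ stands for either $\liminf_{N\to\infty}\mathcal R_N$ or $\limsup_{N\to\infty}\mathcal R_N$.

**Theorem 2.** For all sufficiently large $m$ the following hold.

A) For every $D$,
$$\mathcal R_{\rm ex}(m;D)\asymp2^{-m\gamma(q)}.$$

B) If $D=\{d\}$, or if $L$ is odd and $D$ is arbitrary, then
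$$\mathcal R_\infty(m;D)\asymp2^{-m\gamma(q)}.$$

C) If $L$ is even and $D$ contains a delay $e<d$, then
$$\mathcal R_\infty(m;D)\asymp2^{-m\gamma(\max(q,q^*))}.$$

*Proof:* See Appendix C.

*Remark 5.1:* In case C with $q<q^*$, the ratio $\mathcal R_\infty/\mathcal R_{\rm ex}$ tends to zero geometrically in $m$. The stored coefficients converge to the exact ones, but the minimax risk does not converge to the risk for exact coefficients. For a density which is only bounded, the additional sequence is worth exactly $q^*$ derivatives of $f$. Any fixed number of further delays leaves the exponent unchanged.

*Remark 5.2:* With one delay, sampling errors cannot be distinguished from small changes of $R$ and $f$. At a delay $e<d$ the expectation is zero for every system in the class, so the sampling error is observed directly. This explains the difference between the first case of B and case C.

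*Remark 5.3:* We have $\gamma(q)\ge q+1$, whereas the bias exponent guaranteed for the ratio algorithm in [10] does not exceed $q$. By Theorem 1, order $N^{p/((2p+1)\gamma)}$ stored numbers suffice for the optimal rate $N^{-p/(2p+1)}$ of [15].

## 6. Example

Let $\phi$ be the hat function, so that $L=S=2$. For $0\le t\le1$ we have $M_2(t)=1+t(1-t)$, and $t(1-t)$ is the product of the two overlapping translates. The quantity missing from the exact coefficients is thus a local average of $t(1-t)$ under the input distribution. It is measured by the lag-one products $a_n^{(e)}a_{n+1}^{(e)}$.

For the quadratic B-spline, $L=3$. The non-constant part of $M_3$ is odd under $t\mapsto1-t$, while every $\Gamma_\mu$ is even. Lemma 1 shows that the obstruction persists for odd $L$ when $\phi$ has no symmetry, as with the Daubechies functions.

For $p=2$ and $q=0$, Theorem 2 gives these exponents of $2^{-m}$:

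| $L$ | Exact coefficients, or one delay | With a shorter delay as well |
|---|---|---|
| 2 | $4/3$ | $10/7$ |
| 3 | $3/2$ | $3/2$ |
| 4 | $8/5$ | $18/11$ |
| 5 | $5/3$ | $5/3$ |

The dynamics simulated in [10] has $\lambda_0=0$ and $d=1$. For such a system the useful additional sequence is the one obtained by ignoring the delay.

## 7. Conclusions

We have found the order of the accuracy permitted by stored multiscale coefficients when the input density is rougher than the derivative of the non-linearity. The main findings are these.

1. For even $L$ and $q<q^*$, coefficients with zero expectation improve the minimax exponent, and a quadratic correction attains the improvement.
2. For odd $L$, no finite set of delays improves the exponent.
3. Both statements hold for a class containing white and coloured noise and unknown stable dynamics.

The results have the following limitations.

1. The lower bounds are proved for $N\to\infty$ at fixed $m$. We do not claim that Theorem 1 is sharp for every pair $(N,m)$.
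2. For even $L$ and $q<q^*$, the exponent is not determined when all additional delays exceed $d$.
3. The optimality concerns the coefficients (2.2). A user free to store other statistics, such as local moments of the inputs and outputs, is not subject to these bounds.

## Appendix A. Proof of Lemma 1

*I. The function $M_L$.* We have $\phi(t/2-n)=\sum_ic_{i-2n}\phi_i(t)$. The sums $\sum_l(-1)^ll^jc_l$ vanish for $j<L$ and not for $j=L$. Expanding $(t-2n)^L=((t-i)+(i-2n))^L$ gives

$$M_L(t/2)=\text{(a 1-periodic function)}+\sigma\sum_i(-1)^i\phi_i(t),\tag{A.1}$$

where $\sigma=2^{-L-1}\sum_l(-1)^ll^Lc_l\ne0$. By local independence the last sum is not identically zero, so $M_L$ is not constant.

If $L$ is even, then

$$\sum_{n,n'}(n-n')^L\phi_n\phi_{n'}=\sum_{j=0}^L\binom Lj(-1)^jM_jM_{L-j}=2M_L+\text{const}.$$

Since $\Gamma_{\mathbf 1}=1$, the function $M_L$ is of the form $\Gamma_\mu$.

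*II. Quadratic relations.* Let $\mathcal X$ be the space of symmetric arrays $(X_{nn'})_{|n-n'|<S}$ for which $\sum X_{nn'}\phi_n\phi_{n'}\equiv0$. We show that no non-zero $X\in\mathcal X$ satisfies $X_{n+1,n'+1}=-X_{nn'}$.

First, $\mathcal X$ is finite-dimensional. Suppose that $X$ vanishes on all pairs of indices active on $[j,j+1]$, that is, on $j-S<n,n'\le j$. On $[j+1,j+2]$ the relation reduces to

$$\phi_{j+1}\Big(X_{j+1,j+1}\phi_{j+1}+2\sum_{n=j+2-S}^{j}X_{j+1,n}\phi_n\Big)=0.$$

The first factor is non-zero on some subinterval. By local independence all the displayed entries vanish. The same argument works to the left, so $X=0$ by induction. Thus $\dim\mathcal X\le S^2$.

Let $\tau$ be the shift along the diagonal, and define

$$(WX)_{ii'}=\sum_{n,n'}X_{nn'}c_{i-2n}c_{i'-2n'},\qquad |i-i'|<S.$$

Only entries with $|n-n'|<S$ occur in this sum. For $t,t'$ in a common unit cell,

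$$\sum(WX)_{ii'}\phi_i(t)\phi_{i'}(t')=\sum X_{nn'}\phi_n(t/2)\phi_{n'}(t'/2).$$

Hence $W$ maps $\mathcal X$ into itself. It is injective by local independence on half-cells, and therefore invertible. Since $\tau^2W=W\tau$, the operators $\tau$ and $\tau^2$ are similar on $\mathcal X$. Squaring consequently permutes the finite spectrum of $\tau$. If $-1$ were in the spectrum, so would be $1$, and the two would have the same square. This proves the claim.

*III. Odd order.* Suppose that $L$ is odd and $M_L=\Gamma_\mu$. Define $\nu_j$ by

$$\sum_j\nu_jz^j=\nu(z)=c(-z)\,c(1/z)\sum_k\mu_kz^{2k}.$$

The coefficient of $\phi_i\phi_{i'}$ in $\Gamma_\mu(t/2)$ is $\sum_{n,n'}\mu_{n-n'}c_{i-2n}c_{i'-2n'}$. It equals a function of $i-i'$ plus $\frac12(-1)^i\nu_{i-i'}$. Compare the antiperiodic part with (A.1) and use $\sum\phi_{i'}=1$. It follows that the symmetric array

$$(-1)^i\nu_{i-i'}-\sigma\big((-1)^i+(-1)^{i'}\big)$$

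belongs to $\mathcal X$. It changes sign under $\tau$, so it vanishes by II. Hence

$$\nu_j=\sigma(1+(-1)^j),\qquad|j|<S.\tag{A.2}$$

Put $\varrho(z)=Q(-z)Q(1/z)$, so that $c(-z)c(1/z)=(1/z-z)^L\varrho(z)$. Since $L$ is odd, $\varrho(-z)\nu(z)$ is an odd Laurent polynomial and its constant term is zero. On the other hand, $\varrho$ contains only powers $z^j$ with $|j|\le S-L<S$. By (A.2), the same constant term equals

$$\sigma(\varrho(1)+\varrho(-1))=2\sigma Q(1)Q(-1)\ne0.$$

This is a contradiction. □

## Appendix B. Proof of Theorem 1

If $H>1/C_0$ the bounds are trivial. Otherwise $J\ge C_0$, and all coefficients used by the algorithms are stored. The functions $Uw_i$ are bounded by $C/H$, are supported in $|x-x_0|\le2H$, and satisfy $\int|Uw_i-w_i|\,dx\le CJ^{-L}$.

*I. Variance error.* Let $v=Uw_i$, so that $Ev^2(x_k)\le C/H$. For fixed $j$, each summand of $\sum_kR(x_{k+d-j})v(x_k)$ has variance at most $C/H$ and is correlated with at most two others. The summands of $\sum_k\varepsilon_{k+d-j}v(x_k)$ are uncorrelated. Minkowski's inequality and summability of the two impulse responses give

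$$\operatorname{var}\hat A_i+\operatorname{var}\hat B_i\le C/(NH).\tag{B.1}$$

*II. Bias error.* On the window, write $\lambda_dR=\sum_{j\le\ell}\theta_j\xi^j+O(H^p)$. Here $\theta_0=\lambda_dR(x_0)$ and $|\theta_j|\le CH$ for $j\ge1$. With $B_{ij}=\int(Uw_i)\,\xi^jf\,dx$ we have

$$E\hat A_i=\sum_j\theta_jB_{ij}+O(H^p),\qquad E\hat B_i=B_{i0}.\tag{B.2}$$

For Algorithm I, apply (3.2) to $F=\xi^jf$ with $j\le\ell$. Near any point of the window, $F$ differs by $O(h^q)$, on an interval of length $O(h)$, from a polynomial of degree at most $2\ell$. Hence $F-GF=O(h^q)$. Since $\xi^jw_i=w_{i+j}$, we obtain

$$B_{ij}-E\hat B_{i+j}=O(J^{-L}h^q).\tag{B.3}$$

For Algorithm II, (3.1) gives

$$B_{ij}-E\hat B_{i+j}=J^{-L}C_{ij}+O(J^{-L-1}),\qquad C_{ij}=\frac1H\int\kappa_{ij}(\xi)\beta(t)f\,dx.\tag{B.4}$$

*III. The quadratic statistics.* Put $\zeta_k=y_{k+e}$ and $\hat s^2=N^{-1}\sum\zeta_k^2$. We show that, for fixed symmetric $\mu$ and Lipschitz $\psi$ supported in $[-1,1]$,

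$$E\Big|Z(\psi,\mu)-\frac{\hat s^2}H\int\psi(\xi)\Gamma_\mu(t)f\,dx\Big|\le C\big(J^{-1/2}+(NH)^{-1/2}\big).\tag{B.5}$$

Let $\varphi(x)$ be the vector of the $O(J)$ functions $\phi_n$ involved. Then $Z=\Xi^TK\,\Xi/(NH)$, where $\Xi=\sum_k\zeta_k\varphi(x_k)$ and $K$ is a symmetric band matrix with $\|K\|\le C$. On the window,

$$\varphi^TK\varphi=\psi(\xi)\Gamma_\mu(t)+O(1/J).$$

Put $\bar\varphi=E\varphi(x_k)$ and $\varphi^\circ=\varphi-\bar\varphi$. We have

$$|\bar\varphi|^2\le CHh,\qquad E|\varphi^\circ|^2+E|\varphi^\circ|^4\le CH,\qquad\|\operatorname{cov}\varphi\|\le Ch.$$

As $e<d$, the variable $\zeta_k$ depends only on the noise and on $x_{k-1},x_{k-2},\dots$. Therefore $\Xi^\circ_k=\sum_{l\le k}\zeta_l\varphi^\circ(x_l)$ is a martingale for the filtration generated by the whole noise sequence and the inputs up to time $k$. It satisfies $E|\Xi_N^\circ|^2\le CNH$.

Since $E\zeta_k=0$ and the filters are summable, $E(\sum\zeta_k)^2\le CN$. Thus $E|\Xi-\Xi_N^\circ|^2\le CNHh$. Replacing $\Xi$ by $\Xi_N^\circ$ changes $Z$ by $O(\sqrt h)=O(J^{-1/2})$ in mean. Next,

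$$\Xi_N^{\circ T}K\Xi_N^\circ=\sum_k\zeta_k^2\,\varphi^\circ(x_k)^TK\varphi^\circ(x_k)+2\sum_k\zeta_k\,\varphi^\circ(x_k)^TK\,\Xi^\circ_{k-1}.$$

The first sum is $N\hat s^2\big(E\varphi^TK\varphi+O(Hh)\big)$ plus a martingale with second moment $O(NH)$.

The second sum is a martingale whose predictable variation is at most $Ch\sum_k\zeta_k^2|\Xi^\circ_{k-1}|^2$. The mean absolute value of a martingale is at most a constant times the expected square root of its predictable variation [3]. By the Cauchy–Schwarz and Doob inequalities, the mean absolute value of the second sum is at most

$$C\sqrt h\,\Big(E\sum_k\zeta_k^2\Big)^{1/2}\Big(E\max_k|\Xi_k^\circ|^2\Big)^{1/2}\le CN\sqrt{Hh}=CNH\,J^{-1/2}.$$

This proves (B.5).

Expanding $y_k^2$ in pairs of lags and arguing as in I gives $\operatorname{var}\hat s^2\le C/N$. Since $E\hat s^2\ge1/B$, we have $\hat s^2\ge1/(2B)$ except with probability $O(1/N)$.

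Apply (B.5) to both forms in (4.2). The denominator estimates $\hat s^2\int w_0f\,dx$, and $\int w_0f\,dx\ge1/C$. The factor $\hat B_0$ estimates $\int w_0f\,dx$ with mean error $O(J^{-L}+(NH)^{-1/2})$. Markov's inequality and the clipping now yield

$$E|\hat C_{ij}-C_{ij}|\le C\big(J^{-1/2}+(NH)^{-1/2}\big).\tag{B.6}$$

Also $\hat C_{i0}=C_{i0}=0$, because $\kappa_{i0}=0$.

*IV. Proof of the theorem.* The matrix $(\int w_{i+j}f\,dx)$ has smallest eigenvalue at least $1/C$. The matrix $(\hat B_{ij})$ differs from it by the sampling errors in (B.1) and by terms that are surely $O(J^{-L})$. For large $C_0$, its inverse is therefore bounded except with probability $O((NH)^{-1/2})$.

When the inverse is bounded,

$$|\hat\theta_0-\theta_0|\le C\max_i\Big|\hat A_i-\sum_j\hat B_{ij}\theta_j\Big|.$$

On the exceptional event the error is at most $2B^2$. Combining (B.1)–(B.6), we obtain

$$E|\hat R-\theta_0|\le C\big(H^p+(NH)^{-1/2}+H\Delta\big),$$

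where $\Delta=J^{-L}h^q$ for Algorithm I and $\Delta=J^{-L-1/2}$ for Algorithm II. In both cases (4.3) makes the last two terms $O(H^p)$. For exact coefficients the sampling errors are absent. □

## Appendix C. Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds we use systems

$$y_{k+d}=Y_k=R(x_k)+z_k$$

with i.i.d. standard normal noise, relabelled in time.

*I. Two systems with equal exact coefficients.* By Lemma 1 there is $\chi_0\in C_c^\infty(0,1)$ with $\int\chi_0=0$ and $\int\chi_0M_L=1$. For odd $L$ we can also require $\int\chi_0\Gamma_\mu=0$ for all $\mu$. Put

$$\chi=\chi_0-\sum_n\Big(\int\chi_0\phi_n\,dt\Big)\phi^*_n.$$

Then $\chi\perp V$. The coefficients of the subtracted sum add up to zero, so $\chi$ and $\chi_0$ have equal integrals against every 1-periodic function.

Let $\alpha_k=\int t\chi(t)\phi_k(t)\,dt$. For $j<L$, the sum $\sum_kk^j\phi_k(t)$ is a monic polynomial of degree $j$. Expanding $\sum_kk^L\phi_k$ in the same way shows that $t^L+(-1)^LM_L\in V$. Consequently,

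$$\sum_kk^j\alpha_k=0\quad(j\le L-2),\qquad\sum_kk^{L-1}\alpha_k=\int t^L\chi\,dt\ne0.\tag{C.1}$$

Let $\bar q=q$ in cases A and B, and $\bar q=\max(q,q^*)$ in case C. For a small constant $\epsilon>0$ put

$$H=h^{\gamma(\bar q)/p},\qquad J=H/h,\qquad\rho=\epsilon h^{\bar q}.$$

As $m\to\infty$ we have $J\to\infty$ and $H\to0$. Direct calculation gives

$$h\rho J^{1-L}=\epsilon H^p,\qquad\text{and}\qquad\rho^2J\le\epsilon^2\ \text{ if }\bar q\ge q^*.\tag{C.2}$$

Choose $\psi\in C_c^\infty(-1,1)$ with $\psi^{(L-1)}(0)\ne0$. With $t_0=x_0/h$, define

$$g(t)=\psi\Big(\frac{t-t_0}J\Big),\qquad g_n=\int g\phi_n\,dt,$$

$$u(t)=\sum_ng_n\chi(t-n),\qquad\delta(t)=-\sum_k\alpha_kg(t-k).$$

The integrals of $tu$ and $-\delta$ against $\phi_i$ both equal $\sum_k\alpha_kg_{i-k}$. Hence

$$u\perp V,\qquad(t-t_0)u+\delta\perp V.\tag{C.3}$$

Each derivative of $u$ is $O(1)$. By (C.1) and Taylor's formula, $\delta^{(i)}=O(J^{1-L-i})$ and $|\delta(t_0)|\asymp J^{1-L}$ for large $J$.

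Define

$$f_\pm=\tfrac14(1\pm\rho u)\ \text{ on }[x_0-2,x_0+2],\qquad R_\pm=x-x_0\pm h\rho\,\delta\ \text{ on }I.$$

By (C.3), the integral $\int_IR_\pm f_\pm\,dx=\frac14h\rho^2\int\delta u\,dx$ is the same for both signs. Outside $I$ let $R_\pm$ be the common small constant which makes $ER_\pm=0$.

By (C.2), the perturbations of $f$ and $R$ have norms $O(\epsilon)$ in $C^q$ and $C^p$, respectively. For small $\epsilon$ and large $m$, both systems therefore lie in $\mathcal S$, with the bounds on $R$ and $f$ strict. Moreover,

$$R_+f_+-R_-f_-=\tfrac12h\rho\big((t-t_0)u+\delta\big).$$

By (C.3) all their exact coefficients coincide, whereas

$$|R_+(x_0)-R_-(x_0)|\asymp\epsilon\,2^{-m\gamma(\bar q)}.\tag{C.4}$$

This proves A.

*II. Normal approximation in total variation.* Let $T_N$ be the vector (2.2), and let $r$ be its dimension.

**Lemma 2.** Fix $m$ and a sign. Suppose that $R_N\to R_\pm$ and $f_N\to f_\pm$ uniformly, with $f_N$ supported in $[x_0-2,x_0+2]$. Under the systems $(R_N,f_N)$, the law of $\sqrt N(T_N-ET_N)$ converges in total variation to $\mathcal N(0,\Sigma_\pm)$, where $\Sigma_\pm$ is the long-run covariance for $(R_\pm,f_\pm)$.

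*Proof.* Constants in this proof may depend on $m$. The summands are finitely dependent and have bounded fourth moments, so weak convergence holds. We strengthen it by the usual splitting argument (cf. [1]).

Let $\varphi(x)$ be the vector of all stored $\phi_n$, and consider

$$v(x,Y)=\big(\varphi(x),(Y_e\varphi(x))_{e\in D}\big),\qquad(x,Y)\in I\times[-1,1]^D.$$

No non-zero linear functional annihilates all partial derivatives of $v$ almost everywhere. Indeed, the $Y$-derivatives force its $Y$-components to vanish. The remaining combination of the $\phi_n$ is absolutely continuous with zero derivative and vanishes at the ends of $I$. It is thus zero.

Choosing points successively, we find that the sum of $r$ copies of $v$ has a differential of rank $r$ on a set of positive measure. An absolutely continuous function agrees, together with its derivative, with a $C^1$ function outside a set of arbitrarily small measure. Hence, for uniformly distributed arguments, the law of this sum has a non-zero absolutely continuous part. The convolution of a bounded piece of that part with itself has a continuous density. The law of the sum of $2r$ copies therefore dominates a positive multiple of the uniform law on a cube.

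Put $\bar e=\max_{e\in D}|e-d|$ and divide time into blocks of length $4\bar e+1$. Call a block good if its central input is in $I$ and its other inputs are not. This has probability bounded away from zero.

The contribution of a good block to $NT_N$ is $v(x_k,(y_{k+e})_{e\in D})$, where $k$ is its centre. It uses only variables within $\bar e$ of $k$, and no other non-zero summand uses them. Given which blocks are good, these contributions are i.i.d. and independent of the rest. Their arguments have a density bounded below on $I\times[-1,1]^D$.

Group the good blocks in sets of $2r$. Except on an event of probability $o(1)$, we can then represent $NT_N$ as a sum of at least $N/C$ independent uniform vectors on a cube and a remainder which is independent of them given their number.

The density of a sum of $n$ scalar uniform variables is unimodal with maximum $O(n^{-1/2})$. Thus translating $\sqrt NT_N$ by a vector $a$ changes its law by at most $C|a|+o(1)$ in total variation. Convolution with $\mathcal N(0,s^2\,\mathrm{Id})$ consequently changes the law by at most $Cs+o(1)$. The convolved laws converge in total variation by Scheffé's lemma. Letting $s\to0$ completes the proof. □

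*III. One delay.* Let $D=\{d\}$. For $\vartheta=(\vartheta',\vartheta'')\in\mathbb R^r$, add

$$N^{-1/2}h^{-1}\sum_n\vartheta_n'\phi_n^*\ \text{ to }f_\pm,\qquad N^{-1/2}h^{-1}\sum_n\vartheta_n''\phi_n^*\ \text{ to }R_\pm f_\pm .$$

Adjust both functions by constants on $[x_0-2,x_0+2]\setminus I$ to restore their integrals, and define the new non-linearity as their quotient.

All functions involved are smooth on $I$. For fixed $m$ and bounded $\vartheta$, the new systems belong to $\mathcal S$ when $N$ is large, and their target values tend to $R_\pm(x_0)$. The expectation of $T_N$ is shifted by exactly $N^{-1/2}\vartheta$.

Give $\vartheta$ the prior $\mathcal N(0,A^2\,\mathrm{Id})$, truncated to a ball of probability arbitrarily close to one. Centre $T_N$ at the common expectation from I and multiply by $\sqrt N$. By Lemma 2 and dominated convergence, the two mixture laws approach

$$\mathcal N(0,A^2\,\mathrm{Id}+\Sigma_+)\quad\text{and}\quad\mathcal N(0,A^2\,\mathrm{Id}+\Sigma_-),$$

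up to the truncation error. Their distance tends to zero as $A\to\infty$. The standard testing bound for two priors, together with (C.4), proves B for $D=\{d\}$.

*IV. Several delays.* We now use the two systems of I without modification. Identify a coefficient vector $\mathbf s\in\mathbb R^r$ with functions $s_*,s_i\in V$, $i\in D-d$. The corresponding linear functional of $T_N$ is the average of

$$s_*(x_k)+\sum_iY_{k+i}\,s_i(x_k).$$

Put $\bar s=\sum_{i\ne0}Es_i$, and set $s_i=0$ for $i\notin D-d$. Centre $s_i$ for $i\ne0$ and use $EY=0$. The long-run variance is then

$$\mathbf s^T\Sigma\,\mathbf s=\operatorname{var}\big[s_*+Y(s_0+\bar s)\big]+\sum_{i\ne0}\big\{EY^2\operatorname{var}s_i+E[Rs_i]\,E[Rs_{-i}]\big\}.\tag{C.5}$$

Since $EY^2=ER^2+1$, the sum in (C.5) is at least $\sum_{i\ne0}\operatorname{var}s_i$. The first term equals

$$\operatorname{var}[s_*+R(s_0+\bar s)]+E(s_0+\bar s)^2.$$

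Each of the functions $s_*,s_i$ vanishes outside $I$, an event of probability $1/2$, so its variance is at least half its second moment. It follows that (C.5) controls, in turn, $Es_i^2$ for $i\ne0$, $\bar s^2$, $Es_0^2$ and $Es_*^2$. By local independence,

$$\Sigma_\pm\ge(h/C)\,\mathrm{Id}.\tag{C.6}$$

The quantities $Es$ and $E[Rs]$, for stored $s\in V$, are equal under the two systems. For $j=0,1,2$,

$$R_+^jf_+-R_-^jf_-=\tfrac12\rho\,(x-x_0)^ju+O(h\rho)\tag{C.7}$$

on an interval of length $O(H)$, and the difference vanishes elsewhere. Three kinds of terms in (C.5) contribute to the Frobenius norm $\|\Sigma_+-\Sigma_-\|_F$.

1. The factor $EY^2$ changes by $O(h\rho)$, by (C.7) and $\int\chi=0$. It multiplies a matrix of dimension $O(1/h)$ and operator norm $O(h)$. The contribution is $O(h^{3/2}\rho)$.

2. The term $\bar s\,E[R^2s_0]$ changes by the product of a functional of norm $O(\sqrt h)$ and a functional with $O(J)$ entries of size $O(h\rho)$. The contribution is $O(h\rho\sqrt H)$.

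3. The terms $E[R^jss']$ change in $O(J)$ matrix entries, each of the form
$$\tfrac12h\rho\int(x-x_0)^j\phi_n\phi_{n'}u\,dt+O(h^2\rho).$$
In general these entries are $O(h\rho)$, and the contribution is $O(h\rho\sqrt J)$.

For odd $L$ the third bound improves. We have $g_{i+1}-g_i=O(1/J)$, and $(x-x_0)^j$ varies by $O(h)=O(1/J)$ on the support of $\phi_n$. Up to $O(1/J)$, the integral in item 3 is therefore a bounded multiple of

$$\sum_i\int\phi_n(t)\phi_{n'}(t)\chi(t-i)\,dt=\int\chi\,\Gamma_\mu\,dt=0,$$

where $\mu$ is the symmetrised unit mass at $n-n'$. The contribution is then $O(h\rho J^{-1/2})$.

For centred normal laws, Theorem 1.1 of [5] gives

$$\mathrm{TV}\big(\mathcal N(0,\Sigma_+),\mathcal N(0,\Sigma_-)\big)\le\tfrac32\big\|\Sigma_-^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}\big\|_F.$$

By (C.6), the right side is $O(\rho)$ for odd $L$ and $O(\rho\sqrt J)$ for even $L$. In cases B and C it is thus $O(\epsilon)$, by (C.2). Fix $\epsilon$ so that it is below $1/2$.

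The expectations of $T_N$ coincide under the two systems. Lemma 2 and Le Cam's two-point inequality now give

$$\liminf_{N\to\infty}\mathcal R_N(m;D)\ge\tfrac14|R_+(x_0)-R_-(x_0)|.$$

Together with (C.4), this proves the rest of B and all of C. □

## References

[1] V. Bally and L. Caramellino, "Asymptotic Development for the CLT in Total Variation Distance", Bernoulli, Vol. 22, 2016, pp. 2442-2485.

[2] T. Blu and M. Unser, "Quantitative Fourier Analysis of Approximation Techniques: Part I", IEEE Trans. Signal Process., Vol. 47, 1999, pp. 2783-2795.

[3] D.L. Burkholder, "Distribution Function Inequalities for Martingales", Ann. Probab., Vol. 1, 1973, pp. 19-42.

[4] I. Daubechies, Ten Lectures on Wavelets, SIAM, Philadelphia, 1992.

[5] L. Devroye, A. Mehrabian and T. Reddad, "The Total Variation Distance Between High-Dimensional Gaussians with the Same Mean", arXiv:1810.08693.

[6] J. Fan, "Design-Adaptive Nonparametric Regression", J. Amer. Statist. Assoc., Vol. 87, 1992, pp. 998-1004.

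[7] J. Fan and J.S. Marron, "Fast Implementations of Nonparametric Curve Estimators", J. Comput. Graph. Statist., Vol. 3, 1994, pp. 35-56.

[8] W. Greblicki and M. Pawlak, "Identification of Discrete Hammerstein Systems Using Kernel Regression Estimates", IEEE Trans. Automat. Control, Vol. 31, 1986, pp. 74-77.

[9] P. Hall and M.P. Wand, "On the Accuracy of Binned Kernel Density Estimators", J. Multivariate Anal., Vol. 56, 1996, pp. 165-184.

[10] Z. Hasiewicz, "Non-Parametric Estimation of Non-Linearity in a Cascade Time-Series System by Multiscale Approximation", Signal Processing, Vol. 81, 2001, pp. 791-807.

[11] Z. Hasiewicz, M. Pawlak and P. Śliwiński, "Nonparametric Identification of Nonlinearities in Block-Oriented Systems by Orthogonal Wavelets with Compact Support", IEEE Trans. Circuits Systems I, Vol. 52, 2005, pp. 427-442.

[12] M.F. Hutchinson, "A Stochastic Estimator of the Trace of the Influence Matrix for Laplacian Smoothing Splines", Comm. Statist. Simulation Comput., Vol. 18, 1989, pp. 1059-1076.

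[13] P.G. Lemarié and G. Malgouyres, "Support des fonctions de base dans une analyse multi-résolution", C. R. Acad. Sci. Paris Sér. I, Vol. 313, 1991, pp. 377-380.

[14] M. Quan and Z. Lin, "Optimal One-Pass Nonparametric Estimation Under Memory Constraint", arXiv:2208.08668.

[15] C.J. Stone, "Optimal Rates of Convergence for Nonparametric Estimators", Ann. Statist., Vol. 8, 1980, pp. 1348-1360.

[16] G. Strang and G. Fix, "A Fourier Analysis of the Finite Element Variational Method", in: Constructive Aspects of Functional Analysis, Cremonese, Rome, 1973, pp. 793-840.
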